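# Weak Heredity Search for Strongly Hereditary Models: Sample Sizes for Forward Interaction Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward selection can screen interactions among $p$ predictors at a cost linear in $p$. An interaction is examined after a separate stage for main effects (iFORT), or once both of its parents are selected (iFORM), or once one parent is selected (iFORM-w). Generic models obey strong heredity, which appears to favor the first two rules. We ask how many observations each rule needs for a generic model, and find that the third rule is the best by a polynomial factor. For independent Gaussian predictors we obtain the threshold for exact selection, including its constant. With $d_0$ random coefficients, an interaction graph of bounded degree and small noise, the three thresholds have orders $d_0^3\log p$, $d_0^2\log p$ and $d_0\log p$. The last has an explicit limit law that does not depend on the shape of the graph. Below these orders, the first two rules also fail to screen on much longer paths. We further prove sure screening of iFORM-w for correlated designs, and give a variant that needs nearly $d_0\log p$ observations for interactions of any fixed order.

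**Keywords:** Forward selection; Heredity condition; Interaction; Sharp threshold; Sure screening

## 1 Introduction

When the number of predictors $p$ is far larger than the sample size $n$, even listing all two-way interactions is expensive. Consider the model

$$Y=\beta_0+\sum_{j}\beta_jX_j+\sum_{j\le k}\beta_{jk}X_jX_k+\varepsilon \tag{1.1}$$

with $d_0$ nonzero effects. Fast methods rely on its hierarchical structure. Strong heredity requires $\beta_j\beta_k\ne0$ whenever $\beta_{jk}\neq0$, and weak heredity requires only $\beta_j^2+\beta_k^2\ne0$.

Existing methods divide by their cost. Joint methods handle all order-2 terms. They attain the rate $d_0\log p/n$ (She et al., 2018), at a cost at least quadratic in $p$. Hashing and sketching can make the cost subquadratic (Thanei et al., 2018; Yang et al., 2019). Interaction pursuit (Fan et al., 2016) has linear cost, but it uses the correlation of $X_j^2$ with $Y^2$. That correlation has order $1/d_0$ for an evenly spread signal, so its natural sample size is $d_0^2\log p$.

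Hierarchical searches also have linear cost. They go back at least to MARS (Friedman, 1991). Building on Wang (2009), Hao & Zhang (2014) proved sure screening for iFORT and iFORM. They proposed iFORM-w without theory, noting that weak heredity helps when one parent is weak. Hao et al. (2018) analyzed the two-stage LASSO and proposed LASSO paths under both heredity rules. Shah (2016) showed how interactions that enter early can uncover further main effects. These results give sufficient conditions and do not rank the rules by sample size.

Our question comes from Remark 3.3 of Hao & Zhang (2014), which supports strong heredity on the ground that it fails only on a null set of coefficients. We take this argument literally and draw the coefficients at random. *Which rule should be used for a generic, and hence strongly hereditary, model?*

The answer is the weak rule. Suppose that effects of size $t$ are being sought. The strong rule then hides a fraction of order $t$ of the interactions, and the weak rule hides a fraction $t^2$. Hidden interactions act as noise, and finding an effect of size $t$ takes $2\log p/t^2$ observations per unit of noise variance. Only under the weak rule do the powers of $t$ cancel. Theorem 4 turns this into the orders $d_0^3\log p$, $d_0^2\log p$ and $d_0\log p$. To our knowledge, the last is the first guarantee of that order for generic interaction models at a cost linear in $p$.

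Several ideas come from work on linear models. Comparing a greedy path with one restricted to the true terms is due to Tropp & Gilbert (2007). Fletcher & Rangan (2012) obtained the constant 2 as a sufficient condition, and Fletcher et al. (2012) used a signal-to-interference ratio that is the linear analogue of our index $\kappa$. Su (2018) studied the first false selection. Randomly perturbed problems were shown to be learnable by hierarchical search in Kalai et al. (2009); see also Abbe et al. (2021) on staircase functions. Those two works give polynomial sample bounds.

Section 2 describes the procedures, and Section 3 states the main results. Section 4 treats higher orders, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model Setup and Notations

The *terms* are $\phi_j=X_j$, $\phi_{jk}=X_jX_k-E(X_jX_k)$ for $j<k$, and $\phi_{jj}=(X_j^2-1)/\sqrt2$. We observe $n$ IID copies of $(X,Y)$, where

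$$Y=\sum_{\alpha\in\mathcal T}\beta_\alpha\phi_\alpha+\varepsilon .$$

The true model $\mathcal T=\mathcal T_1\cup\mathcal T_2$ has $p_0$ main effects and $q_0$ order-2 terms, and $d_0=p_0+q_0$. Its members are called *relevant*. A variable is *null* if it appears in no relevant term. Write $\beta^{(2)}$ for the order-2 coefficients and $\beta_{\min}=\min_{\alpha\in\mathcal T}|\beta_\alpha|$. Let $\Delta$ be the largest number of relevant terms that involve one variable.

Put $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$, with norm $\|\cdot\|_n$. For a model $\mathcal S$, let $Q$ be the projection orthogonal to its columns and let $r=QY$. The *score* of a term $\alpha\notin \mathcal S$ is $|\langle\phi_\alpha,r\rangle_n|/\|Q\phi_\alpha\|_n$. Adding the term lowers $\|r\|_n^2$ by the square of its score.

### 2.2 Three Selection Rules

Each procedure starts from $\mathcal S_0=\emptyset$ and repeatedly adds the candidate with the largest score, stopping if $r=0$. This gives a path $\mathcal S_1\subset\mathcal S_2\subset\cdots$. All main effects are candidates. The procedures differ in their order-2 candidates.

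- **Stage 1 of iFORT:** there are none. The weak heredity version of iFORT has the same first stage.
- **iFORM:** the terms with both parents selected.
- **iFORM-w:** the terms with at least one parent selected.

In each case $D$ steps cost $O(npD^2)$ operations. The *target* $\mathcal T^*$ is $\mathcal T_1$ for Stage 1 and $\mathcal T$ otherwise. Throughout, we assume weak heredity for iFORM-w and strong heredity for the other two procedures.

Let $\hat{\mathcal S}$ be the last model on the path that contains only relevant terms. Selection is *exact* if $\hat{\mathcal S}=\mathcal T^*$. If it is not exact, no tuning criterion can return the target from the path.

## 3 Theoretical Results

We first treat fixed coefficients, under correlated designs in Section 3.1 and independent designs in Section 3.2. Section 3.3 applies the results to generic models. Limits are taken as $n\to\infty$, and (C1) is assumed throughout this section.

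**(C1)** $X\sim N(0,\Sigma^{(1)})$ has unit variances, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma\ge0$.

### 3.1 Screening Consistency of iFORM and iFORM-w

**(C2)** The eigenvalues of $\Sigma^{(1)}$ lie in $[c_0,1/c_0]$, and $\|\beta\|+\sigma\le n^{\nu}\beta_{\min}$, for constants $c_0,\nu>0$.

Let $\Lambda\geq1$ be the largest absolute row sum of the inverse of a principal submatrix of $\Sigma^{(1)}$. It is bounded for independent predictors. It is also bounded for AR(1) predictors, where these inverses are tridiagonal.

For $U\subset\mathcal T_1$, let $H(U)$ be the sum of $\beta_\alpha^2$ over the relevant order-2 terms that are not candidates when the selected main effects are $\mathcal T_1\setminus U$. Heredity gives $H(\emptyset)=0$. Define

$$h=\sup_{t>0}\frac{H(\{j\in\mathcal T_1:|\beta_j|\le t\})}{t^2},\qquad h'=\max_{U\ne\emptyset}\frac{|U|\,H(U)}{\|\beta_U\|^2},$$

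$$K=d_0+\sigma^2/\beta_{\min}^2+\min(\Lambda^2h,\,h').$$

**Theorem 1:** (sure screening) Consider iFORM or iFORM-w under (C2). There are constants $C_1,C_2$, depending only on $c_0$ and $\nu$, such that if $n\ge C_1K\log p$ and $K^3\log^6n=o(n)$, then

$$\mathbf P(\mathcal T\subset\mathcal S_D)\to1\qquad\text{for }D=\lceil C_2K\log n\rceil .$$

**Remark 3.1:** Hao & Zhang (2014) take $\|\beta\|$ and $\sigma$ bounded, $\log p\lesssim n^\xi$, $d_0\lesssim n^{\xi_0}$ and $\beta_{\min}\gtrsim n^{-\xi_{\min}}$. For iFORM they require $\xi+6\xi_0+12\xi_{\min}<1/2$. In that setting $K\lesssim n^{2\xi_{\min}}$, so Theorem 1 needs only $\xi+2\xi_{\min}<1$ and $\xi_{\min}<1/6$. In particular, the heavy tails of interactions do not force $\xi<1/2$.

### 3.2 Sharp Thresholds

For $t\ge0$, let $\mathcal T(t)$ consist of the main effects with $|\beta_j|>t$, together with the order-2 terms with $|\beta_\alpha|>t$ that these main effects make candidates. This set depends on the rule. Define

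$$R(t)=\sum_{\alpha\in\mathcal T\setminus\mathcal T(t)}\beta_\alpha^2,\qquad \kappa=\max\Big\{\frac{\sigma^2+R(t)}{t^2}:\ t\ge\min_{\alpha\in\mathcal T^*}|\beta_\alpha|\Big\},\qquad a=\frac{2\log p}{n}.$$

**(C3)** $\Sigma^{(1)}=I$, $\log n=o(\log p)$, $\Delta\log p=o(n)$ and $d_0^2\log n=o(n)$.

**(C4)** $\sum_{\alpha\in\mathcal T^*\setminus\mathcal T(t)}|\beta_\alpha|\le Bt$ for all $t>0$, where $B^2\log n=o(n)$.

**Theorem 2:** (exact selection) Assume (C3) and (C4), and fix $\zeta\in(0,1)$. Let $t_\pm$ be the largest $t\ge0$ with $t^2\le(1\pm\zeta)a\{\sigma^2+R(t)\}$. For each of the three procedures,

$$\mathbf P\big(\mathcal T(t_+)\subset\hat{\mathcal S}\subset\mathcal T(t_-)\big)\to1 .$$

Consequently, the probability of exact selection tends to one if $n\ge(2+\zeta)\kappa\log p$, and to zero if $n\le(2-\zeta)\kappa\log p$.

One might hope to recover a missed effect by continuing the path past its first false selection. The next result rules this out over a long range of steps. For $j\in\mathcal T_1$, let $\rho_j^2=\sigma^2+\beta_j^2+H(\{j\})$ for iFORM, and $\rho_j^2=\sigma^2+\beta_j^2+\|\beta^{(2)}\|^2$ for Stage 1.

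**Theorem 3:** (failure of sure screening) Consider iFORM or Stage 1 with $\Sigma^{(1)}=I$, and let

$$d_0\le D\le \min(\log p,\ n/\log p)/\log^{14}n .$$

If $n\le(2-\zeta)(\rho_j^2/\beta_j^2)\log p$ for a fixed $\zeta>0$, then $\mathbf P(j\in\mathcal S_D)\to0$.

### 3.3 Generic Models

**(G)** $\mathcal T_2$ is the edge set of a graph on $\mathcal T_1$ without loops. The $d_0$ coefficients are IID uniform on $[-1,1]$ and independent of the design and the noise.

Strong heredity holds almost surely under (G). Moreover $B=O_P(d_0)$, so (C4) follows from (C3), and Theorem 2 locates each threshold at $2\kappa\log p$. It remains to find $\kappa$.

**Theorem 4:** (generic thresholds) Assume (G), $q_0\to\infty$, $p_0/q_0\to\gamma<\infty$, $\Delta=o(q_0)$ and $\sigma^2=o(1/d_0)$. Let $V$ be uniform on $(0,1)$ and $Z$ standard exponential.

1. For Stage 1 of iFORT, $3\kappa/(p_0^2q_0)\to Z^{-2}$ in distribution.
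2. For iFORM, suppose that every vertex has degree at least a constant times $q_0/p_0$. Then $\kappa/(p_0q_0)$ and its reciprocal are bounded in probability.
3. For iFORM-w, $3\kappa/q_0\to\max(c_\gamma,1/V)$ in distribution, where $c_\gamma=\max_{0\le t\le1}\{1+(1+\gamma)t-t^3\}$.

Parts 1 and 2 also hold with $\kappa$ replaced by $\rho_j^2/\beta_j^2$, where $j$ is the weakest main effect.

Thus, under (C3), if $n/(q_0\log p)\to 2x/3$ with $x\neq c_\gamma$, then

$$\mathbf P(\text{iFORM-w selects exactly})\to(1-1/x)\,1\{x>c_\gamma\}.$$

The graph enters this limit only through $\gamma$.

For graphs of bounded degree without isolated vertices, the results are summarized below. The last column takes $\log p=n^\xi$ and $d_0=n^{\xi_0}$, with $0<\xi<1$ and $0<\xi_0<1/2$. Selection fails when the stated inequality is strictly reversed.

| Procedure | Order of the threshold | Exact selection holds if |
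|---|---|---|
| Stage 1 of iFORT | $d_0^3\log p$ | $\xi+3\xi_0<1$ |
| iFORM | $d_0^2\log p$ | $\xi+2\xi_0<1$ |
| iFORM-w | $d_0\log p$ | $\xi+\xi_0<1$ |

By Theorem 3, the first two orders are also necessary for sure screening within the path lengths allowed there.

**Remark 3.2:** One observation carries at most $\frac12\log(1+d_0/\sigma^2)$ nats about $\beta$. When $\sigma$ is at least a fixed negative power of $d_0$, Fano's inequality therefore shows that any method needs order $p_0\log p/\log d_0$ observations to locate $\mathcal T_1$. The last row of the table is then optimal up to a factor $\log d_0$.

The advantage of iFORM-w does not require small noise. With larger noise, it appears in the amount of signal that is missed.

**Corollary 1:** (missed signal) Assume (G), (C3), $d_0\log p=o(n)$ and $t_0=\sigma\sqrt a\to0$. Let $L=\sum_{\alpha\in\mathcal T\setminus\hat{\mathcal S}}\beta_\alpha^2$. For iFORM-w, $L=O_P(d_0t_0^2)$. For iFORM, $\mathbf P(L\ge q_0t_0/2)\to1$ provided that $\Delta=o(q_0t_0)$.

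So iFORM-w misses signal at the fast rate $\sigma^2d_0\log p/n$, while iFORM is held to the slow rate $\sigma q_0\sqrt{\log p/n}$. The guarantee for iFORM-w also extends to correlated predictors.

**Corollary 2:** (correlated designs) Assume (G) and consider iFORM-w. If $\Lambda$ is bounded, the index in Theorem 1 satisfies $K=O_P(d_0+\sigma^2d_0^2)$ for every graph. If $\Delta$ is bounded, then $K=O_P(d_0^{4/3}+\sigma^2d_0^2)$ for every covariance matrix.

## 4 Extensions to Higher-Order Interactions

At the price of a factor $\log d_0$, sample splitting removes normality and the condition $d_0^2\log n=o(n)$, and it allows any fixed order $k$.

Let the $X_j$ be independent, with mean zero, variance one and $EX_j^4\le\mu$. Let the noise be independent of $X$, with mean zero and variance $\sigma^2$. The terms are now $\phi_A=\prod_{j\in A}X_j$ for $1\le|A|\le k$. Suppose that $\mathcal T$ is closed under taking nonempty subsets, and that its coefficients are IID uniform on $[-1,1]$.

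**Batch iFORM-w**

*Step 1:* Set $\mathcal S=\emptyset$ and $\theta=0$.

*Step 2:* For $t=2^{-1},\dots,2^{-M}$, repeat the following $k$ times, each time with $N$ new observations.

- Consider the singletons, the members of $\mathcal S$, and the terms formed by adding one variable to a member of $\mathcal S$.
- For each such $A$, let $b_A$ be $\theta_A$ plus the median-of-means estimate of $E\{\phi_A(Y-\sum_{A'}\theta_{A'}\phi_{A'})\}$.
- Add $A$ to $\mathcal S$ if $|b_A|>t/2$. Then set $\theta_A=b_A$ for all $A\in\mathcal S$.

**Theorem 5:** Fix $\zeta\in(0,1/3)$. Take $M=\lceil\log_2(d_0/\zeta)\rceil$ and $N=\lceil C(d_0+\sigma^2d_0^2)\log p\rceil$, where $C=C(k,\mu,\zeta)$ is large enough. Batch iFORM-w returns $\mathcal T$ with probability at least $1-3\zeta$. It uses $n=kMN$ observations and $O(npd_0)$ operations.

## 5 Discussion

The heredity condition of a model and the heredity rule of a search are separate choices. A large generic model has some nearly vanishing main effects, and the weak rule reaches their interactions through the other parent. This does not conflict with the simulations of Hao & Zhang (2014), which favor iFORM. In their Examples 1–5 no interaction coefficient exceeds a main effect, so the two rules have the same sets $\mathcal T(t)$.

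Our results are theoretical, and we report no simulations. The lower bounds assume independent predictors, and Theorem 3 does not reach paths of length $n/2$. Condition (G) excludes pure squares, which have only one parent. We do not know whether the exponent $4/3$ in Corollary 2 can be lowered to one, or whether the unmodified iFORM-w keeps its threshold when $d_0^2\gg n$.

## Appendix A. Three Lemmas

Write $\varepsilon=\sigma X_0$ with $X_0$ standard normal. For a polynomial $f$, $\|f\|$ is its population $L^2$ norm, with any data-dependent coefficients held fixed. Products of vectors are entrywise, and the constants $c,C$ may change from line to line.

**Lemma 1.** Let $\mathcal V$ be a space of polynomials of degree at most $k$ in a Gaussian vector, with $1\leq\dim\mathcal V\le u$. With probability at least $1-e^{-u}$, for all $f,g\in\mathcal V$,

$$|\langle f,g\rangle_n-Efg|\le C_k\big(\sqrt{u/n}+u^k/n\big)\|f\|\|g\| .$$

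*Proof.* Let $\|f\|=1$. Hypercontractivity gives $(E|f|^m)^{1/m}\le(m-1)^{k/2}$ for $m\ge2$ (Janson, 1997, Chapter 5), so $f^2$ has bounded Orlicz $\psi_{1/k}$ norm. A centered sum of $n$ independent variables with this property exceeds $C_k(\sqrt{nx}+x^k)$ in absolute value with probability at most $2e^{-x}$ (Kuchibhotla & Chakrabortty, 2022, Theorem 3.1). Apply this with $x=4u$ on a $1/4$-net of the unit sphere of $\mathcal V$ with at most $9^u$ points. ∎

**Lemma 2.** Let $z\sim N(0,I_n)$ and $w\in\mathbb R^n$, and let $I-Q$ be an orthogonal projection of rank $s$. With probability at least $1-e^{-x}$,

$$\|Q(wz)\|_n^2\ge\|w\|_n^2-(\sqrt s+2\sqrt x)\,\|w^2\|_n/\sqrt n .$$

*Proof.* The matrix $G=\mathrm{diag}(w)\,Q\,\mathrm{diag}(w)$ has $\|G\|_F\le\sqrt n\|w^2\|_n$. By Cauchy–Schwarz, $\mathrm{tr}\,G\ge n\|w\|_n^2-\sqrt{sn}\|w^2\|_n$. Finally, $\mathbf P(z^\top Gz<\mathrm{tr}\,G-2\sqrt x\|G\|_F)\le e^{-x}$ by Laurent & Massart (2000, Lemma 1). ∎

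The next lemma extends the identity of Daniels (1945) for the empirical distribution function. It uses the standard martingale proof of that identity.

**Lemma 3.** Let $U_j$ be IID uniform on $(0,1)$. For finitely many nonempty index sets $e$ and weights $w_e\ge0$ with sum $W>0$, put

$$M(t)=\sum_ew_e\prod_{j\in e}\frac{1\{U_j\le t\}}{t}.$$

Then $W/\sup_{t>0}M(t)$ is uniform on $(0,1)$.

*Proof.* Replacing $\le$ by $<$ does not change the supremum. Let $t$ decrease from 1, with the filtration generated by the variables $\max(U_j,t)$. The processes $1\{U_j<t\}/t$ are independent martingales, so $M$ is a martingale that starts at $W$. It has no upward jumps and eventually vanishes. Stopped on reaching $x>W$, it is bounded and ends at $x$ or at 0. Hence it reaches $x$ with probability $W/x$. ∎

## Appendix B. Proof of Theorem 1

A union bound over all models of size $D$ would cost $D\log p$. We show instead that the path stays in a fixed family of $n^{O(D)}$ models.

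The covariance matrix $\Sigma$ of all terms is block diagonal, because odd moments vanish (Hao & Zhang, 2014, Lemma 1). For symmetric $G$ we have $\mathrm{Var}(X^\top GX)=2\,\mathrm{tr}(G\Sigma^{(1)}G\Sigma^{(1)})$. Hence the eigenvalues of $\Sigma$ lie in $[c_0^2,c_0^{-2}]$.

*Step 1: Plausible models.* Call $\emptyset$ plausible. If $\mathcal S$ is plausible, $|\mathcal S|<D$ and $\|\Sigma_{\alpha,\mathcal S\cup\mathcal T}\|^2\ge1/n$, call $\mathcal S\cup\{\alpha\}$ plausible. Since $\sum_\alpha\|\Sigma_{\alpha,\mathcal S\cup\mathcal T}\|^2\le CD$, each model has at most $n^2$ such extensions. There are thus at most $n^{2D+1}$ plausible models. Put $u=6D\log n$, $\delta=\sqrt{u/n}$ and $x=u+\log p$. Then $u^3=o(n)$ and $K\delta^2\to0$.

*Step 2: Concentration.* Fix a plausible $\mathcal S$, and let $A=\mathcal S\cup\mathcal T$. Write

$$r=\sum_{\alpha\in A}c_\alpha\phi_\alpha+\sigma X_0,\qquad\rho^2=\|c\|^2+\sigma^2,$$

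where $c_\alpha=\beta_\alpha$ off $\mathcal S$. Let $J$ index $X_0$ and the variables appearing in $A$. Let $w$ be 1 or a selected main effect. Let $\mathcal V_w$ be spanned by the terms in $A$ and by $X_j$ and $wX_j-E(wX_j)$ for $j\in J$.

Apply Lemma 1 to $\mathcal V_w$ and to $w\mathcal V_w$. Outside probability $2e^{-u}$, for all $f,g\in\mathcal V_w$,

$$|\langle f,g\rangle_n-Efg|\le C\delta\|f\|\|g\|,\qquad\|wf\|_n\le C\|f\|. \tag{B.1}$$

Every candidate is a centered multiple of some $wX_v$. Regressing $X_v$ on $X_J$ writes it as $\phi_\alpha=f+\tau wz$. Here $f\in\mathcal V_w$, $0\le\tau\le1$, and $z$ is standard normal and independent of $X_J$.

Condition on the columns in $J$. By (B.1), $\langle wz,r\rangle_n$ and $\langle wz,Qf\rangle_n$ are centered normal, with variances at most $C\rho^2/n$ and $C/n$. Use the normal tail bound and Lemma 2 at level $x$. Outside probability $CDe^{-u}$, every candidate $\alpha\notin\mathcal S$ satisfies

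$$|\langle\phi_\alpha,r\rangle_n-E\phi_\alpha r|\le C\rho\sqrt{x/n}, \tag{B.2}$$

$$\|Q\phi_\alpha\|_n^2\ge\tfrac12\{\mathrm{dist}(f,\mathrm{span}\,\phi_{\mathcal S})^2+\tau^2\}-C\sqrt{x/n}\ \ge\ c_0^2/4 . \tag{B.3}$$

The last inequality holds for large $C_1$, because the expression in braces equals $\mathrm{dist}(\phi_\alpha,\mathrm{span}\,\phi_{\mathcal S})^2\ge c_0^2$. By a union bound, (B.1)–(B.3) hold for all plausible models with probability tending to one.

*Step 3: A candidate with a large score.* Suppose $\mathcal T\not\subset\mathcal S$. Let $U=\mathcal T_1\setminus\mathcal S$, and let $F$ be the set of candidates in $\mathcal T\setminus\mathcal S$. Heredity gives $F\neq\emptyset$. Put $g_\alpha=\langle\phi_\alpha,r\rangle_n$, $b=\max_F|g_\alpha|$ and $b'=b+\delta\rho$. Then $g_{\mathcal S}=0$, and (B.1) gives $\|g_A-\Sigma_Ac\|\le C\delta\rho$.

Inverting the main-effect block of $\Sigma_A$ gives

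$$\|\beta_U\|_\infty\le C\Lambda b',\qquad\|\beta_U\|^2\le C|U|\,b'^2 . \tag{B.4}$$

Hence $H(U)\le C\min(\Lambda^2h,h')\,b'^2$. The coefficients outside $\mathcal S\cup F$ have sum of squares at most $H(U)$. Inverting $\Sigma_{\mathcal S\cup F}$ therefore gives

$$\|c\|^2\le C\{|F|\,b'^2+H(U)\}. \tag{B.5}$$

Also $\beta_{\min}\le Cb'$. This follows from (B.4) if $U\ne\emptyset$, and from (B.5) if $U=\emptyset$. Altogether $\rho^2\le CKb'^2$. Since $K\delta^2\to0$, we obtain $\rho^2\le CKb^2$.

*Step 4: Induction.* By Step 3, the next selected term $\alpha$ has score at least $c\rho/\sqrt K$. By (B.3) and (B.2), for large $C_1$,

$$\|\Sigma_{\alpha,A}\|\,\rho\ge|E\phi_\alpha r|\ge c\rho/\sqrt K .$$

So $\mathcal S\cup\{\alpha\}$ is plausible. Since $\|r\|_n\asymp\rho$, the step multiplies $\|r\|_n^2$ by at most $1-c/K$, as in the usual analysis of greedy selection (Das & Kempe, 2011). Initially $\|r\|_n^2\le Cn^{2\nu}\beta_{\min}^2$, while $\|r\|_n^2\ge c\beta_{\min}^2$ as long as $\mathcal T\not\subset\mathcal S$. Thus $\mathcal T\subset\mathcal S_D$ for large $C_2$. ∎

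## Appendix C. Proofs of Theorems 2 and 3

All bounds below hold uniformly over the steps, on an event whose probability tends to one.

### Proof of Theorem 2

For Stage 1, absorb the order-2 terms into $\sigma X_0$. The new $X_0$ is a quadratic polynomial of unit norm, orthogonal to the main effects and independent of the null variables. Nothing else about it is used, so we may assume $\mathcal T^*=\mathcal T$.

Run the procedure with its choices restricted to $\mathcal T$. This path is independent of the null variables, and it agrees with the actual path up to $\hat{\mathcal S}$. Fix $\mathcal S\ne\mathcal T$ on it. Let $b>0$ be the largest $|\beta_\alpha|$ among unselected candidates, and put

$$\rho^2=\sigma^2+\|\beta_{\mathcal T\setminus\mathcal S}\|^2,\qquad m=b+\sqrt a\rho,\qquad\eta=\sqrt{\log n/n}.$$

By the definition of $b$,

$$\mathcal T(b)\subset\mathcal S. \tag{C.1}$$

Hence, by (C3) and (C4), $L_1=\sigma+\|\beta_{\mathcal T\setminus\mathcal S}\|_1$ satisfies $\eta L_1\le\eta\rho+\eta Bb=o(m)$. We compute the scores of three kinds of candidates.

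*Terms without null variables.* Let $\phi,\phi'$ be such terms or $X_0$, and let $w$ be 1 or a non-null variable. Lemma 1 with $u=4\log n$ and a union bound give

$$|\langle w\phi,w\phi'\rangle_n-E(w^2\phi\phi')|\le C\eta . \tag{C.2}$$

Since $d_0\eta\to0$, the Gram matrix of any $d_0+2$ of these columns is $I+o(1)$, in both the operator and the row-sum norm. For Stage 1 we use only the main effects and $X_0$ here. Write

$$r=\sigma X_0+\sum_{\alpha\in\mathcal T\setminus\mathcal S}\beta_\alpha\phi_\alpha-\sum_{\alpha\in\mathcal S}\theta_\alpha\phi_\alpha .$$

The normal equations give $\|\theta\|_\infty\le C\eta L_1$. Hence $\|\theta\|_1\le L_1$ and $\|\theta\|\le Cd_0\eta\rho=o(\rho)$. It follows that $\|r\|_n=(1+o(1))\rho$, and that each candidate of this kind has score $|\beta_\alpha|+o(m)$.

*Null main effects.* Given the non-null columns and the noise, the variables $\sqrt n\langle X_v,r\rangle_n/\|r\|_n$ are IID standard normal, and $n\|QX_v\|_n^2\sim\chi^2_{n-|\mathcal S|}$. Since $\log n\ll\log p\ll n$, their largest score is $(1+o(1))\sqrt a\rho$.

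*Products $X_vX_l$ with $v$ null and $l\in\mathcal S$.* These occur only for iFORM-w. Split $r=r_0+r_1$, where $r_1$ collects the terms involving $X_l$. All relevant interactions of $X_l$ are candidates, so $\|r_1\|\le\|\theta\|+\sqrt\Delta\,b$. By (C.2), independence and hypercontractivity,

$$\|X_lr\|_n\le\|r_0\|+C\|r_1\|+o(\rho)\le(1+o(1))\rho+C\sqrt\Delta\,b .$$

Conditionally, $\langle X_vX_l,r\rangle_n\sim N(0,\|X_lr\|_n^2/n)$. Lemma 2 gives $\|Q(X_vX_l)\|_n\ge1-o(1)$. Since $\Delta a\to0$, all these scores are at most $\sqrt a\rho+o(m)$.

So the best relevant score is $b+o(m)$, and the best irrelevant score is $\sqrt a\rho+o(m)$.

If $\hat{\mathcal S}\ne\mathcal T$, an irrelevant term wins at $\mathcal S=\hat{\mathcal S}$. By (C.1),

$$b^2\le(1+\zeta)a\rho^2\le(1+\zeta)a\{\sigma^2+R(b)\}.$$

Thus $b\le t_+$ and $\mathcal T(t_+)\subset\mathcal T(b)\subset\hat{\mathcal S}$.

Conversely, suppose $\mathcal S\subset\mathcal T(t_-)$. A relevant candidate outside $\mathcal T(t_-)$ has $|\beta_\alpha|\le t_-\le\sqrt{(1-\zeta)a}\,\rho$. The winning score is $\max(b,\sqrt a\rho)+o(m)$, so this candidate cannot win. By induction, $\hat{\mathcal S}\subset\mathcal T(t_-)$. The two thresholds follow by applying the inclusions with $\zeta/4$ in place of $\zeta$. ∎

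### Proof of Theorem 3

Run the procedure with $X_j$ withheld. It suffices to show that $X_j$ would lose at each of the first $D$ steps. Put $\ell=\log n$ and now let $\eta=\ell^6/\sqrt n$. The assumptions give

$$\eta\sqrt D=o(\sqrt a),\qquad D\eta\to0,\qquad Da\le2\ell^{-14}.$$

Call a family of at most $n$ vectors *regular* if its entries are bounded by $\ell$, and every product of Hermite polynomials in distinct members, of total degree 1 to 5, has sample mean in $[-\eta,\eta]$. By truncation at $\ell$ and Hoeffding's inequality, adding an independent standard normal vector destroys regularity with probability at most $e^{-c\ell^2}$.

**Lemma 4.** With probability tending to one, the following statements hold.

(i) At each step the best null main effect has score $(1+o(1))\sqrt a\|r\|_n$.

(ii) Each selected null column can be written as

$$X_v=g_v+\lambda_vr_v+\delta_v,\qquad|\lambda_v|\le C\sqrt a,\qquad\|\delta_v\|_\infty\le Ca\ell .$$

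Here $r_v$ is the residual just before $v$ enters, scaled so that $\|r_v\|_n=1$. The vectors $g_v$, the relevant variables and $X_0$ form a regular family.

*Proof.* The path run without a given set of null variables is independent of them. It agrees with the full path until one of them enters. At a model of size $s$ on such a path, an omitted variable $v$ has score $|\cos\vartheta|\,\|r\|_n$, where $\vartheta$ is the angle between $QX_v$ and $r$. The law of $\cos^2\vartheta$ is $\mathrm{Beta}(\frac12,\frac{n-s-1}2)$. Its upper quantiles at levels $n^2/p$ and $1/(np)$ are both $(1+o(1))a$. Denote the first by $\pi_s$.

A union bound over $v$ and $s$ gives the upper bound in (i). For the lower bound, split the null variables into $D+1$ nearly equal blocks. At least one block is unused after $D$ steps. The probability that some omitted block has all its values $\cos^2\vartheta$ below $\pi_s$ at some step is at most $D(D+1)e^{-n^2/(3D)}$. This proves (i). It also shows that every entering null variable has $\cos^2\vartheta\ge\pi_s$.

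For (ii), fix $v$ and $s$, and run the path without $v$. Write

$$X_v=(I-Q)X_v+\varrho\,(e\cos\vartheta+\omega\sin\vartheta),$$

where $e$ is the Euclidean unit vector along $r$ and $\omega\perp e$ is a unit vector. Given the path, $(I-Q)X_v$, $\varrho$, $\vartheta$ and $\omega$ are independent. Define $g_v$ by replacing $\vartheta$ with an independent copy $\vartheta'$. Then $g_v$ is standard normal, and it is independent of $\vartheta$, of the other columns and of the vectors $g_u$ constructed earlier.

Consider the event that $g_v$ destroys regularity, or $\varrho>2\sqrt n$, or $\|\varrho\,\omega\|_\infty>\ell$, or $\cos^2\vartheta'>a$. It is independent of $\vartheta$ and has probability at most $e^{-c\ell^2}$. It therefore occurs together with $\cos^2\vartheta\ge\pi_s$, for some $v$ and $s$, with probability at most $Dn^2e^{-c\ell^2}\to0$. Otherwise, subtracting $g_v$ from $X_v$ gives (ii), since $|\sin\vartheta-\sin\vartheta'|\le Ca$. ∎

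We now show by induction that $X_j$ always loses, and that no product involving a null variable enters. Let $\mathcal N$ be the set of null variables selected so far. Put $e_v=X_v-g_v$, so that $\|e_v\|_n\le C\sqrt a$. For a relevant variable, put $g_v=X_v$ and $e_v=0$.

*The residual.* Write $r=f+\sum_{v\in\mathcal N}c_vX_v$, where $f$ combines $X_0$ and at most $2D$ terms in the relevant variables. Let $c$ be the whole coefficient vector, and put $\rho=\|r\|_n$.

By regularity and $\sum_v\|e_v\|_n^2\le CDa$, the Gram matrix of these columns is $I+o(1)$. Hence $\rho=(1+o(1))\|c\|\ge(1-o(1))\rho_j$ and $\|c\|_1\le C\sqrt D\rho$. Also $|\langle X_v,f\rangle_n|\le C\sqrt a\rho$ for $v\in\mathcal N$. The normal equations for $\mathcal N$ then give

$$\|c_{\mathcal N}\|+\|r-f\|_n\le C\sqrt{Da}\,\rho,\qquad\|c_{\mathcal N}\|_1\le CD\sqrt a\,\rho . \tag{C.3}$$

If the null columns selected so far are bounded by $2\ell$, then $\|r\|_\infty\le C\sqrt D\ell^2\rho$. By induction, $\|e_v\|_\infty=o(1)$ for all $v\in\mathcal N$.

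*Main effects.* Let $k\in\mathcal T_1$. When $v$ entered, $X_k$ was either in the model or had a lower score. So $|\langle X_k,r_v\rangle_n|\le C\sqrt a$, and $|\langle X_k,X_v\rangle_n|\le C(\eta+a\ell)$. With (C.3), this gives

$$\langle X_k,r\rangle_n=c_k+o(\sqrt a\rho). \tag{C.4}$$

Since $c_j=\beta_j$ and $\beta_j^2\le(1-\zeta/2)a\rho_j^2$, Lemma 4(i) shows that $X_j$ loses.

Let $m\ge(1-o(1))\sqrt a\rho$ be the winning score. By (C.4), the part $f^{(1)}$ of $f$ spanned by the main effects has norm at most $C\sqrt D\,m$. For the polynomial $f_v$ that corresponds to $r_v$, this bound becomes $\|f_v^{(1)}\|\le C\sqrt{Da}$.

*Products.* Let $v\in\mathcal N$, and let $w$ index any selected main effect. With $\psi=g_vg_w-1\{v=w\}$, the centered product is

$$\psi+e_vg_w+g_ve_w+e_ve_w .$$

It is within $o(1)$ of $\psi$ in $\|\cdot\|_n$, so the denominator of its score is bounded below. We show that each summand has inner product $o(m)$ with $r$.

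Let $\Psi$ be the largest value of $|\langle\psi,r'\rangle_n|/\|r'\|_n$ over the residuals $r'$ so far. Regularity, Lemma 4(ii) and (C.3) give

$$\Psi\le C\eta\sqrt D+CD\sqrt a\,(\sqrt a\,\Psi+a\ell).$$

Hence $\Psi=o(\sqrt a)$. Also $|\langle e_ve_w,r\rangle_n|\le\|e_v\|_\infty\|e_w\|_n\rho=o(\sqrt a\rho)$. Finally, by (C.3) and regularity,

$$\langle e_vg_w,r\rangle_n=\lambda_v\{E(g_wf_vf)+o(\rho)\}+O(a\ell\rho),$$

where the expectation treats the regular family as independent standard normal variables. It vanishes if $w$ is null. Otherwise, by parity, it is at most

$$C\big(\|f^{(1)}\|\|f_v\|+\|f_v^{(1)}\|\|f\|\big)\le C\big(\sqrt D\,m+\sqrt{Da}\,\rho\big)$$

in absolute value. Multiplying by $\lambda_v$ gives $o(m)$. The summand $g_ve_w$ is treated in the same way. So the product has score $o(m)$ and does not enter, which completes the induction. ∎

## Appendix D. Proofs for Generic Models

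Under (G), write $H(t)$ for $H(\{j\in\mathcal T_1:|\beta_j|\le t\})$ and put $\kappa_0=\sup_{t>0}R(t)/t^2$. Apply Lemma 3 with $U_j=|\beta_j|$, conditionally on $\beta^{(2)}$. For every graph,

$$\sup_{t>0} t^{-1}\sum_j\deg(j)\,1\{|\beta_j|\le t\}=O_P(q_0), \tag{D.1}$$

$$\|\beta^{(2)}\|^2/h\ \text{ is uniform on }(0,1)\text{ for iFORM-w.} \tag{D.2}$$

A term of $\mathcal T^*\setminus\mathcal T(t)$ has coefficient at most $t$, or has a parent with coefficient at most $t$. So (D.1) gives $B=O_P(d_0)$. Also $1/\beta_{\min}=O_P(d_0)$. For iFORM-w, $\kappa_0\le d_0+h=O_P(d_0)$.

### Proof of Theorem 4

The noise contributes at most $\sigma^2/\beta_{\min}^2=o_P(q_0)$ to each quantity, so we may take $\sigma=0$. We have $\|\beta^{(2)}\|^2/q_0\to1/3$ in probability. For the weakest main effect $j$, $p_0|\beta_j|\to Z$ in distribution.

*Part 1.* Both $\kappa$ and $\rho_j^2/\beta_j^2$ lie between $\|\beta^{(2)}\|^2/\beta_j^2$ and this number plus $p_0$.

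*Part 2.* Since $H(t)=0$ for $t<|\beta_j|$, (D.1) gives

$$H(\{j\})/\beta_j^2\le\rho_j^2/\beta_j^2\le\kappa\le d_0+O_P(q_0)/|\beta_j|=O_P(p_0q_0).$$

The index $j$ is independent of $\beta^{(2)}$. If $H(\{j\})\le s\deg(j)$, at least half of the edges at $j$ have $\beta_\alpha^2\le2s$. By Markov's inequality, this has probability at most $2\sqrt{2s}$. The degree assumption now gives the lower bound.

*Part 3.* Here $\kappa=\kappa_0$. An edge contributes to $R(t)$ if its own coefficient is at most $t$, or if both parent coefficients are. So for $t\le1$,

$$3\,ER(t)=p_0t^3+q_0\{t^3+t^2(1-t^3)\},\qquad\mathrm{Var}\,R(t)=O(d_0\Delta)=o(q_0^2).$$

Fix $s\in(0,1)$. Since $R$ is monotone, $3R(t)/(q_0t^2)\to1+(1+\gamma)t-t^3$ in probability, uniformly on $[s,1]$. Values $t>1$ do not affect the supremum.

For $t\le s$ we have $R(t)\le H(t)+t^2n_s$, where $n_s=(s+o_P(1))d_0$ counts the coefficients of size at most $s$. Also $R\ge H$ everywhere. With $\kappa_s=\sup_{t\ge s}R(t)/t^2$, it follows that

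$$\max(h,\kappa_s)\le\kappa\le\max(h+n_s,\kappa_s).$$

By (D.2), $3h/q_0\to1/V$ in distribution. Let $n\to\infty$ and then $s\to0$. ∎

### Proof of Corollary 1

For iFORM-w, $t_+^2\le2a(\sigma^2+\kappa_0t_+^2)$ and $a\kappa_0=o_P(1)$. By Theorem 2, with probability tending to one, $L\le R(t_+)\le\kappa_0t_+^2=O_P(d_0t_0^2)$.

For iFORM, take $\zeta=0.19$, so that $t_-\ge0.9t_0$. Then $L\ge H(0.9t_0)$ with probability tending to one. This variable has mean $(0.6+o(1))q_0t_0$ and variance $O(q_0\Delta t_0)$. Chebyshev's inequality completes the proof. ∎

### Proof of Corollary 2

The first claim follows from (D.2). For the second, let $\Gamma=\sup_{t>0}t^{-1}\#\{j\in\mathcal T_1:|\beta_j|\le t\}$, which is $O_P(p_0)$ by Lemma 3.

Fix $U\neq\emptyset$ and put $t^2=\|\beta_U\|^2/|U|$. At least three quarters of $U$ have $|\beta_j|\le2t$. Hence $|U|\le3\Gamma t$ and $\|\beta_U\|^2\le3\Gamma t^3$.

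Every member of $U$ has $|\beta_j|\le\|\beta_U\|$, so $H(U)\le h\|\beta_U\|^2$. For any $x>0$, at most $\|\beta_U\|^2/x^2$ members exceed $x$, so also $H(U)\le hx^2+\Delta\|\beta_U\|^2/x^2$. Optimizing over $x$ gives

$$H(U)/t^2\le\min\{3h\Gamma t,\ (12h\Gamma\Delta/t)^{1/2}\}\le(36h^2\Gamma^2\Delta)^{1/3}.$$

Therefore $h'=O_P(d_0^{4/3})$. ∎

### Proof of Theorem 5

Let $\mathcal T(t)$ consist of the terms that can be built by adding one variable at a time, with every coefficient along the way larger than $t$ in absolute value. Define $R$ and $\kappa_0$ as before.

Suppose $A\notin\mathcal T(t)$ but $|\beta_A|>t$. Build $A$ once in increasing and once in decreasing order of its variables. The two chains share no proper subset of $A$, and each contains a coefficient of size at most $t$. So $R(t)$ is at most $d_0t^2$ plus a sum of at most $k^2d_0$ products $1\{|\beta_{A'}|\le t\}1\{|\beta_{A''}|\le t\}$ with $A'\ne A''$. By Lemma 3, $\kappa_0\le d_0+k^2d_0/\zeta$ with probability at least $1-\zeta$. Also $\beta_{\min}>2^{-M}$ with probability at least $1-\zeta$. Condition on coefficients with both properties.

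We claim that every round at level $t$ starts with

$$\mathcal T(2t)\subset\mathcal S\subset\mathcal T,\qquad\max_{A\in\mathcal S}|\theta_A-\beta_A|\le t .$$

This holds initially. When it holds, $\|\beta-\theta\|^2\le(d_0+4\kappa_0)t^2$.

The terms are orthonormal, so the mean estimated for $A$ is $\beta_A-\theta_A$. We have $E\{X_j^2(y+y'X_j)^2\}\le(1+\mu)(y^2+y'^2)$ for real $y,y'$. Applying this to each $j\in A$ bounds the variance by $v=(1+\mu)^k\|\beta-\theta\|^2+\sigma^2$.

The median of $\lceil8x\rceil$ block means has error at most $C\sqrt{vx/N}$ with probability at least $1-e^{-x}$ (Lugosi & Mendelson, 2019, Theorem 2). Take $x=\log(kMp^k/\zeta)$. Since $t\ge\zeta/(2d_0)$, the choice of $N$ makes every error in every round at most $t/2$, outside total probability $\zeta$.

On this event no irrelevant term is added, and every examined term with $|\beta_A|>t$ is added. After $k$ rounds, $\mathcal T(t)\subset\mathcal S$ and the errors on $\mathcal S$ are at most $t/2$. This proves the claim at the next level. At the end, $\mathcal S\supset\mathcal T(2^{-M})=\mathcal T$. Each round examines $O(pd_0)$ terms, which gives the stated cost. ∎
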